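\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm i}

\begin{document}
\title{How Many Primal-Dual Iterations per Sample Are Safe?\\ A $t^{2/3}$ Threshold for Policy Learning with SDP Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how accurately a data-driven control SDP can be solved at each sample without destabilizing the plant. We consider a warm-started primal-dual method that performs $\lceil t^\kappa\rceil$ iterations at time $t$ on the SDP built from the least-squares model, under i.i.d.\ process and probing noise. We assume that the SDP and its dual are strictly feasible and that the optimal gains are stabilizing. If $\kappa<2/3$ and enough offline data are available, the loop is exponentially stable with high probability, even if the SDP is degenerate. The exponent is sharp for this class. We construct a four-state plant and a program for which the state is almost surely unbounded under bounded noise, for every $\kappa\ge2/3$ and also under exact re-solving. This happens however long the offline record is, although every applied gain is stabilizing and optimal for the true plant. For $2/3\le\kappa<1$, the state has bursts of size $\exp(ct^{1-\kappa})$. The guarantee can be lost only at plants where the primal-dual solution set is discontinuous, and these form a null set.
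\end{abstract}

\section{Introduction}

Many feedback designs reduce to a semidefinite program (SDP) whose coefficients can be estimated from data. When the data arrive in closed loop, the program changes at every sample, and the designer must decide how much work to spend on each instance. Wang, Zhao, and D\"orfler \cite{wzd} spend a single primal-dual iteration. Besides saving computation, they suggest that such gradual updates suit closed-loop stability better than exact solutions do. Between these two choices lies a whole scale of algorithms. We ask whether stability is really lost along this scale, and if so, at which point.

\subsection{Literature review}

The analysis in \cite{wzd} bounds the optimality gap through the Sim-to-Real Gap (SRG), which is the error in the SDP coefficients, and the Difference-of-Signal (DOS), which is their change over one sample. It assumes strict complementarity and nondegeneracy, so that the solution is Lipschitz in the data. Closed-loop stability is a hypothesis of its stochastic estimates, and the comparison with exact solutions is left informal.

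For the LQR problem, stability guarantees exist both for incremental updates \cite{pgac} and for safeguarded exact updates at every sample \cite{wj}. The optimal gain is then smooth in the model, so both schemes vary slowly, and slow variation preserves stability \cite{desoer}. It is classical that discontinuous adaptive laws can chatter, which motivates hysteresis \cite{mmg}, and that poor excitation can cause bursts \cite{anderson}. Exact solutions of some direct data-driven SDPs are also known to be inconsistent under noise \cite{zeng}. In our example the probing noise is never switched off, and all applied gains are optimal.

Iteration budgets have been studied in model predictive control, where the guarantees say that sufficiently \emph{many} iterations give stability \cite{tdo}. Bounds for running fixed-point iterations \cite{dsb} involve the drift of the fixed points, which need not be small for a degenerate SDP. To our knowledge, no earlier result identifies a largest safe growth rate for the budget.

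\subsection{Contributions}

We study the method of \cite{wzd} with $k_t$ iterations at time $t$. All results concern least-squares models, i.i.d.\ noise, a warm start, and programs that are strictly primal and dual feasible with stabilizing optimal gains.

\begin{itemize}
\item For $k_t=\lceil t^\kappa\rceil$ with $\kappa<2/3$ and a long enough offline record, we prove that, with high probability, the gain moves by at most $t^{(3\kappa-2)/4+\epsilon}$ per sample and the loop is exponentially stable (Theorem~\ref{th:safe}). Uniqueness, strict complementarity, and nondegeneracy are not needed.

\item Where the primal-dual solution set is continuous in the plant, we prove the same stability guarantee for every budget (Theorem~\ref{th:generic}). This covers almost every plant.

\item We construct one plant and one program for which every $\kappa\ge2/3$ gives an almost surely unbounded state, and so does exact re-solving (Theorem~\ref{th:unsafe}). This proves the advantage suggested in \cite{wzd}, in the worst case over the class, and shows that $2/3$ is the exact threshold.
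\end{itemize}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:safe} gives the stability results and Section~\ref{sec:unsafe} the counterexample. The proofs are collected in the Appendix.

\subsection{Notation}

Norms are Euclidean or Frobenius, and $\Pi_+$ is the projection onto the positive semidefinite cone. The imaginary unit is $\ii$. The $j$th coordinate of $x_t$ is $x_{j,t}$. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}

Consider the closed loop
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=K_tx_t+e_t,\qquad t\ge t_0,
\end{equation}
where $\theta^*=[A\ B]$ is unknown and $e_t$ is probing noise. The offline record consists of $t_0$ separate transitions with inputs $u_s=e_s$, $0\le s<t_0$. Put $\phi_s=(x_s,u_s)$, and let $x_s^+=\theta^*\phi_s+w_s$ be the observed successor state. The least-squares model is
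\begin{equation}
\theta_t=[\hat A_t\ \hat B_t]=\Big(\sum_{s<t}x_s^+\phi_s^\top\Big)V_t^{-1},\qquad V_t=\sum_{s<t}\phi_s\phi_s^\top .
\end{equation}
For a model $\theta$, the design problem is
\begin{equation}\label{eq:sdp}
\min_z\ c^\top z\quad\text{subject to}\quad F(\theta;z):=F_0(\theta)+\mathcal A(\theta)z\succeq0 .
\end{equation}
Here $F$ is block diagonal, $F_0$ and $\mathcal A$ are affine in $\theta$, and the gain is recovered as $K=\mathcal M(z)$. This is the indirect formulation of \cite{wzd}, with the constant term also allowed to depend on the model.

\begin{problem}[Safe Iteration Budget]
Suppose that $\lceil t^\kappa\rceil$ primal-dual iterations are applied to \eqref{eq:sdp} with $\theta=\theta_t$ before $K_t$ is used. For which $\kappa$ is the loop \eqref{eq:plant} guaranteed to be stable?
\end{problem}

\section{Primal-Dual Algorithm with an Iteration Budget}\label{sec:alg}

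Algorithm~\ref{alg} repeats the ADMM iteration of \cite{wen} $k_t$ times per sample. For $k_t=1$ it is the method of \cite{wzd}, with the multiplier sign used in the appendix of that paper. We set the penalty parameter to one, which amounts to rescaling $c$.

\begin{algorithm}
\caption{Primal-dual policy learning with budget $k_t$}\label{alg}
\begin{algorithmic}[1]
\State Let $(z,S,\Lambda)$ be a KKT point of \eqref{eq:sdp} at $\theta_{t_0}$. Set $z_{t_0}=z$ and apply $K_{t_0}=\mathcal M(z_{t_0})$.
\For{$t=t_0+1,t_0+2,\ldots$}
\State Compute $\theta_t$ and repeat $k_t$ times:
\begin{align*}
z&\gets\arg\min_z\ c^\top z+\tfrac12\|S+\Lambda-F(\theta_t;z)\|^2,\\
S&\gets\Pi_+\big(F(\theta_t;z)-\Lambda\big),\qquad \Lambda\gets\Lambda+S-F(\theta_t;z).
\end{align*}
\State Set $z_t=z$ and $K_t=\mathcal M(z_t)$, and apply $u_t=K_tx_t+e_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

If a step is undefined, any measurable default may be used. By \emph{exact re-solving} we mean taking for $z_t$ a minimizer of \eqref{eq:sdp} at $\theta_t$.

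The matrix $h=S-\Lambda$ determines $S=\Pi_+(h)$ and $\Lambda=\Pi_+(-h)$. One iteration of \textbf{Step 3} is therefore a map $h\mapsto T_\theta h$, which computes a point $z(\theta,h)$ along the way. Its set $\mathcal H(\theta)$ of fixed points consists of the matrices $S-\Lambda$ at the KKT points. We write $h_t$ for the last iterate of sample $t$.

\section{Stability Analysis}\label{sec:safe}

We fix a reference plant $\theta^\circ=[A^\circ\ B^\circ]$ and state guarantees that are uniform over nearby true plants. Let $\mathcal Z^\circ$ be the set of minimizers of \eqref{eq:sdp} at $\theta^\circ$.

\begin{assumption}[Well-Posedness]\label{as:slater}
The map $\mathcal A(\theta^\circ)$ is injective, and \eqref{eq:sdp} and its dual are strictly feasible at $\theta^\circ$.
\end{assumption}

\begin{assumption}[Stabilizing Optima]\label{as:stab}
The map $\mathcal M$ is Lipschitz near $\mathcal Z^\circ$, and $A^\circ+B^\circ\mathcal M(z)$ is Schur stable for all $z\in\mathcal Z^\circ$.
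\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The coordinates of all $w_t$ and $e_t$ and of $x_0,\ldots,x_{t_0}$ are i.i.d., centered and sub-Gaussian, and have a density.
\end{assumption}

\begin{example}[LQR and $\mathcal H_\infty$ Control]
With $Q,R\succ0$, the LQR and $\mathcal H_\infty$ programs of \cite{wzd} satisfy Assumptions~\ref{as:slater} and~\ref{as:stab} at every stabilizable plant. Stabilizability gives a strictly feasible point. The constraints bound all variables in terms of the cost, which gives injectivity and strict dual feasibility. For instance, the $\mathcal H_\infty$ constraint implies $X\succeq\gamma^{-1}I$ and $\gamma X\succeq XQX+Y^\top RY$. Both programs also imply a strict Lyapunov inequality for the recovered gain.
\end{example}

The first lemma collects the properties of the iteration that we need. Part (a) is the firm nonexpansiveness of Douglas--Rachford splitting \cite{eb}, with its remainder kept.

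\begin{lemma}[The Iteration Map]\label{lem:map}
Under Assumption~\ref{as:slater}, there are a closed ball $\Theta$ around $\theta^\circ$ and $D>0$ such that the following hold for parameters in $\Theta$.
\begin{enumerate}
\item[(a)] For $h=S-\Lambda$ and $h'=S'-\Lambda'$, with $v=T_\theta h-h$ and $v'=T_\theta h'-h'$,
\begin{equation}\label{eq:fne}
\|T_\theta h-T_\theta h'\|^2+\|v-v'\|^2=\|h-h'\|^2-2\langle S,\Lambda'\rangle-2\langle S',\Lambda\rangle\le\|h-h'\|^2 .
\end{equation}
\item[(b)] The ball $\|h\|\le D$ contains all fixed points and is invariant. Every orbit enters it, however the parameter varies.
\item[(c)] On this ball, $T_\theta h$ and $z(\theta,h)$ are Lipschitz in $(\theta,h)$ and have bounded second derivatives in $\theta$.
\item[(d)] For each $\delta>0$ there are $N$ and $r>0$ such that any $N$ iterations that start in this ball, with parameters within $r$ of $\theta^\circ$, end within $\delta$ of $\mathcal H(\theta^\circ)$.
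\end{enumerate}
\end{lemma}

The second lemma is the slow-variation principle of \cite{desoer}.

\begin{lemma}[Slow Variation]\label{lem:slow}
Under Assumptions~\ref{as:slater} and~\ref{as:stab}, there are $\delta_0,C_0>0$ and $\varrho\in(0,1)$ with the following property. If $\|\theta^*-\theta^\circ\|$, $\operatorname{dist}(z_t,\mathcal Z^\circ)$ and $\|z_{t+1}-z_t\|$ are at most $\delta_0$ for all $t\ge t_0$, then
\begin{equation}\label{eq:iss}
\|x_t\|\le C_0\varrho^{\,t-t_0}\|x_{t_0}\|+C_0\sum_{s=t_0}^{t-1}\varrho^{\,t-1-s}\big(\|w_s\|+\|e_s\|\big)\qquad\text{for all }t\ge t_0 .
\end{equation}
\end{lemma}

\subsection{Budgets Below the Threshold}

\begin{theorem}\label{th:safe}
Let Assumptions~\ref{as:slater}--\ref{as:noise} hold, and let $k_t=\lceil t^\kappa\rceil$ with $0\le\kappa<2/3$. There is a neighborhood $\mathcal U$ of $\theta^\circ$ with the following property. For all $\epsilon,M>0$, all sufficiently large $t_0$ and all $\theta^*\in\mathcal U$, with probability at least $1-t_0^{-M}$, the bound \eqref{eq:iss} holds and
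\begin{equation}\label{eq:move}
\|K_{t+1}-K_t\|\le t^{(3\kappa-2)/4+\epsilon}\qquad\text{for all }t\ge t_0 .
\end{equation}
\end{theorem}

The bound \eqref{eq:move} holds even if the minimizer jumps by a fixed amount infinitely often. Its proof uses more than the size of the DOS, which is about $1/t$. With the size alone, the same argument stops at $\kappa=1/2$. The range $1/2\le\kappa<2/3$ is gained because least-squares increments are martingale differences to leading order.

With bounded noise, \eqref{eq:iss} confines the state for all time to a ball whose radius is proportional to the noise level.

\subsection{Plants That Tolerate Every Budget}

\begin{theorem}\label{th:generic}
Let Assumptions~\ref{as:slater}--\ref{as:noise} hold, and let $\mathcal H$ be continuous at $\theta^\circ$ in the Hausdorff distance. There is a neighborhood $\mathcal U$ of $\theta^\circ$ such that, for all $M>0$, all sufficiently large $t_0$, all $\theta^*\in\mathcal U$ and all budgets $k_t\ge1$, the bound \eqref{eq:iss} holds with probability at least $1-t_0^{-M}$.
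\end{theorem}

The map $\mathcal H$ is locally bounded and has a closed graph near $\theta^\circ$, so it is continuous there if the KKT point is unique. This includes the setting of \cite{wzd}. Moreover, a closed-valued semialgebraic set-valued map is continuous almost everywhere \cite{dp}. Theorem~\ref{th:generic} therefore applies at almost every plant that satisfies the assumptions. The null set left out can, however, contain plants with structural zeros, such as the following one.

\section{Instability from the Threshold On}\label{sec:unsafe}

Consider the plant with four states and two inputs given by
\begin{equation}\label{eq:explant}
A^\circ=0,\qquad B^\circ=\begin{bmatrix}I_2\\0\end{bmatrix}.
\end{equation}
Its last two states are exogenous and do not affect the first two. Let the common law in Assumption~\ref{as:noise} be uniform on $[-1,1]$. For a small $\mu>0$ and a large $L>1$, define a segment of pairs $(X,Y)$, indexed by $p\in[-1,1]$:
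\[
X(p)=\begin{bmatrix}1+\mu p&0&0&0\\0&1-\mu p&0&0\\0&0&L&p\\0&0&p&L\end{bmatrix},\qquad
Y(p)=\frac{1-\mu^2}{\sqrt2}\begin{bmatrix}1+\mu p&-1&0&0\\1&1-\mu p&0&0\end{bmatrix}.
\]
The only nonzero block of $X^{-1/2}(A^\circ X+B^\circ Y)X^{-1/2}$ is
$\frac{1-\mu^2}{\sqrt2}\left[\begin{smallmatrix}1&-g\\g&1\end{smallmatrix}\right]$,
where $g=(1-\mu^2p^2)^{-1/2}$. Its spectral norm is at most $\sqrt{1-\mu^2}$. Hence $X(p)$ is a Lyapunov certificate for the gain $Y(p)X(p)^{-1}$.

The program chooses among these controllers by minimizing one estimated coupling from the exogenous states:
\begin{equation}\label{eq:exlp}
\min_{p,\gamma}\ 2\gamma\quad\text{subject to}\quad 1\pm p\ge0,\qquad \gamma\pm\big(\hat AX(p)+\hat BY(p)\big)_{13}\ge0 .
\end{equation}
The recovery map clips $p$ to $[-1,1]$ and returns $Y(p)X(p)^{-1}$. At $\theta^\circ$, the primal point $(0,1)$ and the dual point $(1,1,1,1)$ are strictly feasible, and every $p\in[-1,1]$ is optimal. Thus Assumptions~\ref{as:slater}--\ref{as:noise} hold, and every gain that can be applied is stabilizing and optimal for $\theta^\circ$.

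\begin{theorem}\label{th:unsafe}
There are $\mu$ and $L$ such that the following hold almost surely for the true plant \eqref{eq:explant}, the program \eqref{eq:exlp} and every $t_0\ge6$.
\begin{enumerate}
\item[(i)] If $k_t=\lceil t^\kappa\rceil$ with $2/3\le\kappa<1$, then $\displaystyle\limsup_{t\to\infty}\,t^{\kappa-1}\log\|x_t\|>0$.
\item[(ii)] If $k_t=\lceil t^\kappa\rceil$ with $\kappa\ge1$, or under exact re-solving, then $\sup_t\|x_t\|=\infty$.
\end{enumerate}
\end{theorem}

By Theorems~\ref{th:safe} and~\ref{th:unsafe}, the budget $\lceil t^\kappa\rceil$ is safe for the whole class if and only if $\kappa<2/3$. Smaller noise does not help, since rescaling the common law rescales the state and leaves $\theta_t$ unchanged. The failure also affects nearby plants.

\begin{corollary}\label{cor}
In each case of Theorem~\ref{th:unsafe}, and for every $t_0\ge6$ and $\bar x>0$, all true plants in some open neighborhood of \eqref{eq:explant} satisfy $\Prob(\sup_t\|x_t\|>\bar x)\ge0.99$.
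\end{corollary}

\begin{remark}
The following heuristic explains the exponent. Write the coupling in \eqref{eq:exlp} as $ap+b$. Each iteration rotates the primal-dual pair about the solution by the angle $a$ and removes a fraction $a^2$ of its energy, as for Douglas--Rachford splitting on two lines \cite{angle}. The estimation error $(a,b)$ is a rescaled planar random walk, so it keeps returning to the scale $1/k_t$. There the gain oscillates on the time scale of the plant. Each sample then removes a fraction of order $1/k_t$ of the energy, while the motion of the solution injects energy of order $(k_t/t)^2$. A fixed amplitude can be reached when $k_t^3\gtrsim t^2$, and the plant responds by parametric resonance.
\end{remark}

\section{Conclusion}

For well-posed SDPs with stabilizing optima, warm-started primal-dual learning from least-squares models tolerates $\lceil t^\kappa\rceil$ iterations per sample on every plant exactly when $\kappa<2/3$. Larger budgets, including exact re-solving, can destabilize a loop that a single iteration keeps stable. Our counterexample is built for the purpose, and its Lyapunov certificates are fixed in advance. We do not know whether the $\mathcal H_\infty$ or safe-exploration programs of \cite{wzd} have plants with the same behavior.

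\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:map} and \ref{lem:slow}}

\begin{proof}[Proof of Lemma~\ref{lem:map}]
Choose $\Theta$ so small that $\mathcal A(\theta)$ is injective on it and there are feasible pairs $S^\circ(\theta),\Lambda^\circ(\theta)\succeq\alpha I$ with $\|S^\circ\|^2+\|\Lambda^\circ\|^2\le\beta$, for some $\alpha,\beta>0$. KKT points then exist. Part (c) follows from the normal equations of the $z$-update.

With $v=T_\theta h-h$, the updates give $S+v=F(\theta;z)$ and $\mathcal A(\theta)^*(\Lambda-v)=c$. Let $(z',S',\Lambda',v')$ be any other solution of these two equations, and put $h'=S'-\Lambda'$. Then $S+v-S'-v'$ is orthogonal to $\Lambda-v-\Lambda'+v'$, that is,
\begin{equation}\label{eq:orth}
\|v-v'\|^2+\langle v-v',h-h'\rangle=\langle S-S',\Lambda-\Lambda'\rangle .
\end{equation}
For two complementary pairs, this is (a).

Next apply \eqref{eq:orth} to $(S',\Lambda',v')=(S^\circ,\Lambda^\circ,0)$. This gives
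\[
\|T_\theta h\|^2-\|h\|^2=2\langle v,S^\circ-\Lambda^\circ\rangle-\|v\|^2+2\langle S^\circ,\Lambda^\circ\rangle-2\langle S,\Lambda^\circ\rangle-2\langle S^\circ,\Lambda\rangle\le\beta-2\alpha\|h\| .
\]
Hence (b) holds with $D^2=\beta^2/\alpha^2+\beta$.

For the constant parameter $\theta^\circ$, part (a) shows that the step lengths are nonincreasing and that their squares sum to at most $4D^2$. With parameters within $r$ of $\theta^\circ$, the $N$th iterate therefore satisfies $\|T_{\theta^\circ}h-h\|\le2D/\sqrt N+CNr$. Part (d) follows by compactness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $P(\theta,z)\succeq I$ solve $P=I+A_K^\top PA_K$ for $A_K=A+B\mathcal M(z)$. It is bounded and uniformly continuous on a compact neighborhood of $\{\theta^\circ\}\times\mathcal Z^\circ$. For small $\delta_0$, the form $x_t^\top P(\theta^*,z_t)x_t$ therefore decays at a fixed geometric rate in the absence of noise. Superposition gives \eqref{eq:iss}.
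\end{proof}

\subsection{Proofs of Theorems \ref{th:safe} and \ref{th:generic}}

We use an auxiliary loop. At the first time $z_t$ violates a condition of Lemma~\ref{lem:slow}, it freezes the applied gain at its previous value, or at a fixed optimal gain if $t=t_0$. The estimator and the optimizer keep running. This loop always satisfies \eqref{eq:iss}. It suffices to show that it never freezes, with the stated probability, since it then coincides with the actual loop.

\paragraph{Least-squares estimates.}
Fix a small $\epsilon>0$. We claim that, on an event $\mathcal E$ whose complement has probability $O(t_0^{-M})$ for every $M$,
\begin{equation}\label{eq:good}
\|w_t\|,\|\phi_t\|\le t^\epsilon,\qquad\|V_t^{-1}\|\le t^{-1+\epsilon},\qquad\|\theta_t-\theta^*\|\le t^{-1/2+\epsilon}\qquad\text{for all }t\ge t_0 .
\end{equation}
By \eqref{eq:iss}, every moment of $\phi_s$ is bounded uniformly in $s$, $t_0$ and $\theta^*$. This gives the first bounds.

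Each $x_s$ is a predictable vector plus fresh noise, and $u_s=K_sx_s+e_s$ with bounded $K_s$, where $K_s=0$ offline. Let $\sigma_0^2$ be the noise variance. Expanding the squares gives, for unit vectors $(f,g)$,
\begin{equation}\label{eq:pe}
\sum_{s<t}(f^\top x_s+g^\top u_s)^2\ge\Big(\tfrac12\sigma_0^2t\|f\|^2-C\|g\|^2\sum_{s<t}\|x_s\|^2\Big)_++\sigma_0^2t\|g\|^2-R_t .
\end{equation}
Here $R_t$ is a sum of norms of finitely many matrix martingales whose increments are quadratic in the states and noises. For every $\epsilon'>0$, Burkholder's inequality bounds $R_t$ and $\|\sum_{s<t}w_s\phi_s^\top\|$ by $t^{1/2+\epsilon'}$, and $\sum_{s<t}\|x_s\|^2\le t^{1+\epsilon'}$, outside an event of probability $O(t^{-M-1})$. Distinguishing whether $\|g\|\le t^{-\epsilon'}$ gives $\|V_t^{-1}\|\le Ct^{-1+2\epsilon'}$. Taking $\epsilon'=\epsilon/4$ and summing over $t$ proves the claim.

We extend the optimizer backward by $\theta_s=\theta_{t_0}$ and $h=h_{t_0}$ for $s\le t_0$. This is a valid orbit because of the warm start. Given $\delta>0$, choose $\mathcal U$ small and $t_0$ large. On $\mathcal E$, Lemma~\ref{lem:map}(b) and (d) then keep all iterates within $\delta$ of $\mathcal H(\theta^\circ)$. For small $\delta$, part (c) gives $\operatorname{dist}(z_t,\mathcal Z^\circ)\le\delta_0$. It remains to bound $\|z_{t+1}-z_t\|$.

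\begin{proof}[Proof of Theorem~\ref{th:generic}]
By continuity, we may also assume that $\mathcal H(\theta^\circ)$ lies within $\delta$ of every $\mathcal H(\theta_t)$. Then $h_t$ is within $2\delta$ of a fixed point of $T_{\theta_{t+1}}$. By \eqref{eq:fne}, so is every iterate of sample $t+1$. Hence $\|z_{t+1}-z_t\|\le C(\delta+\|\theta_{t+1}-\theta_t\|)\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:safe}]
Fix $t\ge t_0$ and consider the last $N=\lfloor t^{1-\kappa/2}/2\rfloor$ samples up to $t$. They contain $J\asymp t^{1+\kappa/2}$ iterations $h^j=T_jh^{j-1}$, $1\le j\le J$. Note that
\begin{equation}\label{eq:scales}
J\sqrt N/t\le C\sqrt J,\qquad JNt^{-3/2}\le C\sqrt J .
\end{equation}
Define
\[
v_j=h^j-h^{j-1},\qquad v_j'=T_jh^j-h^j,\qquad \xi_j=T_{j+1}h^j-T_jh^j,\qquad G_j=jv_j-(h^j-h^0).
\]
Similar combinations of residual and displacement appear in the analysis of Halpern's iteration \cite{lieder}. We have $G_1=0$ and $v_{j+1}=v_j'+\xi_j$. Therefore
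\[
G_{j+1}=P_j+j\xi_j,\qquad P_j:=jv_j'-(h^j-h^0).
\]
By \eqref{eq:fne}, $\|v_j'\|^2+\|v_j'-v_j\|^2\le\|v_j\|^2$. Hence
\[
\|P_j\|^2\le\|G_j\|^2-j^2\|v_j'-v_j\|^2-2j\langle v_j'-v_j,h^j-h^0\rangle\le\|G_j\|^2+4D^2 .
\]
Summing gives
\begin{equation}\label{eq:key}
\max\{\|G_j\|^2,\|P_j\|^2\}\le4D^2J+\sum_{i<j}\big(2i\langle P_i,\xi_i\rangle+i^2\|\xi_i\|^2\big).
\end{equation}

At most $N$ of the $\xi_i$ are nonzero, one for each passage from a sample $s\ge t_0$ to $s+1$. For such a passage,
\[
\theta_{s+1}-\theta_s=\big(w_s-(\theta_s-\theta^*)\phi_s\big)\phi_s^\top V_{s+1}^{-1}.
\]
By \eqref{eq:good} and Lemma~\ref{lem:map}(c), we can write $\xi_i=\mathcal L_iw_s+\xi_i'$, where
\[
\|\mathcal L_i\|\le Ct^{-1+2\epsilon},\qquad\|\xi_i'\|\le Ct^{-3/2+4\epsilon},\qquad\|\xi_i\|\le Ct^{-1+3\epsilon}.
\]
Both $P_i$ and the linear map $\mathcal L_i$ are determined before $w_s$ is drawn.

Put $\Gamma=t^{5\epsilon}\sqrt J$. Form the martingale $\sum_i2i\langle P_i,\mathcal L_iw_s\rangle$, keeping only the terms for which $\|P_i\|\le\Gamma$ and the bound on $\mathcal L_i$ holds. By the sub-Gaussian maximal inequality and \eqref{eq:scales}, its partial sums are at most $C\Gamma t^{3\epsilon}\sqrt J$, outside an event of probability $\exp(-t^{2\epsilon})$. We discard these events for all $t\ge t_0$.

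If $\|P_i\|\le\Gamma$ for all $i<j$, the right-hand side of \eqref{eq:key} is then at most
\[
CJ+C\Gamma t^{4\epsilon}\sqrt J+CJt^{6\epsilon}<\Gamma^2
\]
for large $t_0$. By induction, $\|G_J\|\le\Gamma$, and so
\[
\|v_J\|\le(\Gamma+2D)/J\le Ct^{-1/2-\kappa/4+5\epsilon}.
\]
The first step of sample $t+1$ has length at most $\|v_J\|+Ct^{-1+3\epsilon}$, and the later steps of that sample are no longer. There are $k_{t+1}$ of them. Lemma~\ref{lem:map}(c) gives
\[
\|z_{t+1}-z_t\|\le Ct^{(3\kappa-2)/4+5\epsilon}.
\]
Since $\kappa<2/3$, this is at most $\delta_0$ for small $\epsilon$ and large $t_0$. The loop thus never freezes. Renaming $\epsilon$ gives \eqref{eq:move}.
\end{proof}

\subsection{Preliminaries for Theorem \ref{th:unsafe}}

The coupling in \eqref{eq:exlp} equals $a_tp+b_t$, with $a_t=(\hat A_t)_{14}$ and $b_t=L(\hat A_t)_{13}$. Let $p_t$ be the clipped value applied at time $t$. In terms of $y_t=x_{1,t}+\ii x_{2,t}$, the loop is
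\begin{equation}\label{eq:y}
y_{t+1}=K_0(p_t)y_t+d_t,\qquad K_0(p)y=e^{\ii\pi/4}y-\frac{\ii\mu p}{\sqrt2}\,\overline y+O(\mu^2)|y| .
\end{equation}
Here $K_0(p)$ is the left $2\times2$ block of $Y(p)X(p)^{-1}$, the expansion is uniform for $|p|\le3$, and $d_t=(e_{1,t}+w_{1,t})+\ii(e_{2,t}+w_{2,t})$.

The vectors $(x_{3,s},x_{4,s},e_s,w_{1,s},w_{2,s})$ are i.i.d.\ and uniform on $[-1,1]^6$. Let $\mathcal G_t$ be generated by those with $s<t$ and by $y_0,\ldots,y_{t_0}$. Then $a_t$, $b_t$, $h_t$, $p_t$ and $y_t$ are $\mathcal G_t$-measurable. The process
\[
W_t=(W_t^a,W_t^b)=\sum_{s<t}w_{1,s}\,(x_{4,s},x_{3,s})
\]
is a centered planar random walk with step covariance $I/9$. Put $\ell_t=\log(t+\max_{s\le t}\|x_s\|)$.

The next lemma remains valid during bursts. Its proof follows Lai and Wei \cite{lw}.

\begin{lemma}[The Estimated Coupling]\label{lem:ls}
We have $a_t=\alpha_t/\nu_t$, where $\alpha_t$ and $\nu_t$ are $\mathcal G_t$-measurable, $\nu_t$ is nondecreasing, and almost surely
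\[
\alpha_t=W_t^a+O(\ell_t),\qquad\nu_t=t/3+o(t)+O(\ell_t),\qquad\alpha_{t+1}-\alpha_t=w_{1,t}x_{4,t}+m_t+n_t .
\]
The $m_s$ are martingale differences for a filtration containing $(\mathcal G_s)$. The sums over $s<t$ of $m_s^2$, of the conditional variances of $m_s$, and of $|n_s|$ are $O(\ell_t)$. If the state is bounded, then $m_t+n_t\to0$. The same holds for $b_t/L$, with $W^b$ and $x_3$.
\end{lemma}

\begin{proof}
Let $\Pi_t$ project $\R^t$ onto the span of the five regressor sequences other than $x_4$. Since $A^\circ_{14}=0$, partitioned regression gives $a_t=\alpha_t/\nu_t$ with
\[
\alpha_t=\langle x_4,(I-\Pi_t)w_1\rangle,\qquad\nu_t=\|(I-\Pi_t)x_4\|^2 .
\]
Let $\psi_s$ collect those five regressors, and put $\chi_s=\psi_s^\top(\sum_{j<s}\psi_j\psi_j^\top)^{-1}\psi_s$. For $f\in\{x_4,w_1\}$, let $\hat f_s$ be the least-squares prediction of $f_s$ from $\psi_s$, fitted on the samples before $s$. By the recursive least-squares identity, sample $s$ changes $\langle f,(I-\Pi)f'\rangle$ by $(f_s-\hat f_s)(f_s'-\hat f_s')/(1+\chi_s)$. Summing over $t_0\le s<t$ gives
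\[
\|\Pi_tf\|^2+\sum\frac{\hat f_s^2}{1+\chi_s}=O(1)+\sum\frac{f_s^2\chi_s}{1+\chi_s}+2\sum\frac{f_s\hat f_s}{1+\chi_s}.
\]
We have $\sum\chi_s/(1+\chi_s)\le\sum\log(1+\chi_s)=O(\ell_t)$, because the last sum is the logarithm of a ratio of Gram determinants. The pair $(x_{4,s},w_{1,s})$ is independent of $(\mathcal G_s,\psi_s)$. By the martingale strong law, the last term in the display is $O(1)$ plus a term of smaller order than the sum on the left. Both terms on the left are therefore $O(\ell_t)$. The estimates follow, with
\[
m_s=-\frac{x_{4,s}\hat w_{1,s}+\hat x_{4,s}w_{1,s}}{1+\chi_s},\qquad n_s=\frac{\hat x_{4,s}\hat w_{1,s}-\chi_sx_{4,s}w_{1,s}}{1+\chi_s}.
\]
If the state is bounded, then $R_t=o(t)$ almost surely in \eqref{eq:pe}, so $\|V_t^{-1}\|=O(1/t)$. Hence $\chi_t=O(1/t)$ and $\hat f_t^2\le\chi_t\|\Pi_tf\|^2\to0$. The proof for $b_t$ is the same.
\end{proof}

These formulas also show that $a_t\ne0$ almost surely, so \eqref{eq:exlp} has a unique minimizer.

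We now describe the iteration. Order the constraints as $(1+p,\,1-p,\,\gamma+ap+b,\,\gamma-ap-b)$, and write $h=(h^{(1)},\ldots,h^{(4)})$. Define
\[
H(p+\ii q)=(1+p,\,1-p,\,-1-q,\,-1+q),\qquad\zeta(h)=\tfrac12(h^{(1)}-h^{(2)})+\tfrac\ii2(h^{(4)}-h^{(3)}).
\]
The map $H$ multiplies distances by $\sqrt2$, and $H(\zeta(h))$ is the orthogonal projection of $h$ onto its image. The set $\mathcal H(\theta^\circ)$ is the image of the square $|p|,|q|\le1$. Put
\[
\zeta_t=\zeta(h_t),\qquad\pi_t=-b_t/a_t,\qquad\eta_t=\zeta_t-\pi_t .
\]

\begin{lemma}[Rotation]\label{lem:rot}
Suppose that $(a_t,b_t)\to0$. Then the iterates of sample $t$ are within $o(1)$ of $\mathcal H(\theta^\circ)$, their steps are $o(1)$, and $p_t=\re\zeta_t+o(1)$.

Let $t$ be large and $|\pi_t|\le1/8$. Once an iterate has $|\zeta-\pi_t|\le1/2$, each further iteration of sample $t$ divides $\zeta-\pi_t$ by $1+\ii a_t$. Moreover, $T_{\theta_t}H(\pi_t+\eta)=H(\pi_t+\eta/(1+\ii a_t))$ for $|\eta|\le1/2$.
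\end{lemma}

\begin{proof}
The program depends on $\theta$ only through $(a,b)$, so the first claims follow from Lemma~\ref{lem:map}. Suppose that $h^{(1)},h^{(2)}\ge0\ge h^{(3)},h^{(4)}$. Write $\zeta(h)=p_0+\ii q_0$ and $l=-(h^{(3)}+h^{(4)})/2$. The $z$-update minimizes
\[
2\gamma+(\gamma-l)^2+(p-p_0)^2+(ap+b-q_0)^2 .
\]
Thus $\gamma=l-1$ and $p=p_0+aq$, where $q:=q_0-ap-b$. The next iterate is $H(p+\ii q)$, and $(1+\ii a)(p+\ii q)=\zeta(h)-\ii b$. This is the stated rotation. The sign condition holds whenever $|\zeta(h)|\le5/8$ and $h$ is close to the image of $H$.
\end{proof}

Fix $\vartheta=10^{-5}$ and let $\mathcal R=\{(\pi_0,\eta)\in\R\times\mathbb C:|\pi_0|\le1/8,\ \vartheta/2\le|\eta|\le2\}$. The \emph{periodic system} associated with $(\pi_0,\eta)\in\mathcal R$ is \eqref{eq:y} with $p_j=\pi_0+\re((-\ii)^j\eta)$, $j\ge0$. Given $\delta>0$, call a time $t$ \emph{resonant} if $(\pi_t,\eta_t)\in\mathcal R$ and
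\[
|p_t-\re\zeta_t|\le\delta,\qquad|\eta_{t+1}+\ii\eta_t|\le\delta,\qquad|\pi_{t+1}-\pi_t|\le\delta .
\]

\begin{lemma}[Parametric Resonance]\label{lem:res}
There are $\mu,\delta>0$, independent of $L$, $\kappa$ and $t_0$, with the following properties.
\begin{enumerate}
\item[(a)] For every $\bar x$ there is $J$ such that every periodic system has $|y_J|>\bar x$ with probability at least $1/2$ over $e_0$, whatever the initial state and the other noises are.
\item[(b)] Let $\kappa<1$. Almost surely on $\{\ell_t=o(t^{1-\kappa})\}$, the longest run of resonant times in $[\tau,2\tau]$ has length $o(\tau^{1-\kappa})$ as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi(\eta,y)=-\re(e^{-\ii\pi/4}\eta y^2)$, so that $|\Psi|\le2|y|^2$ for $|\eta|\le2$. By \eqref{eq:y},
\[
\Psi(-\ii\eta,K_0(p)y)=\Psi(\eta,y)+\big(\sqrt2\,\mu p\re\eta+O(\mu^2)\big)|y|^2 .
\]
Over four steps of a periodic system without noise, $|y|^2$ changes by a factor $1+O(\mu)$, and $\sum_{j=0}^3p_j\re((-\ii)^j\eta)=2|\eta|^2$. We can thus fix $\mu$ so small that four steps increase $\Psi$ by at least $\mu\vartheta^2|y|^2/2$.

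Starting from a state with $\Psi=|\eta||y|^2$, we see that the norm of the transition matrix from time $1$ to $J$ grows exponentially in $J$, uniformly on $\mathcal R$. Unit linear functionals of $e_0$ have uniformly bounded densities. This proves (a).

For (b), put $\Psi_t=\Psi(\eta_t,y_t)$ and $\beta=\mu\vartheta^2/4$. If $t,\ldots,t+3$ are resonant and $\delta$ is small, comparison with the periodic system and the bound $|d_t|\le3$ give
\begin{equation}\label{eq:chetaev}
\Psi_{t+4}\ge\Psi_t+\beta|y_t|^2-C_1,
\end{equation}
with $C_1$ independent of $\delta$. In particular, $\Psi_{t+4}\ge\Psi_t+\beta|\Psi_t|/4$ whenever $|\Psi_t|\ge C_2:=4C_1/\beta$.

Fix $c_1>0$ and suppose that, for a large $\tau$, there is a resonant run in $[\tau,2\tau]$ of length at least $c_1\tau^{1-\kappa}$. Observe it at every fourth time. Along it, $\log(1+|\Psi_t|)=o(\tau^{1-\kappa})$. Hence $\Psi_t\le C_2$ in the first three quarters, since otherwise $\Psi_t$ would grow geometrically through the last quarter. Also $\Psi_t\ge-C_1-C_2$ after the first quarter, since large negative values shrink geometrically. By \eqref{eq:chetaev}, $|y_t|\le\bar x$ throughout the middle third, for a constant $\bar x$ independent of $\delta$ and $c_1$.

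Take $J$ from (a) for the level $\bar x+1$. Decrease $\delta$ so that, over $J$ resonant steps from $|y_t|\le\bar x$, the loop stays within distance $1$ of the periodic system of $(\pi_t,\eta_t)$ driven by the same noise. Given $\mathcal G_t$, the probability that these $J$ times are resonant and $|y_t|,|y_{t+J}|\le\bar x$ is then at most $1/2$. A bounded resonant run of length $nJ$ from a given time thus has probability at most $2^{-n}$. By Borel--Cantelli, such runs in $[\tau,2\tau]$ have length $O(\log\tau)$. This contradicts the previous paragraph.
\end{proof}

We fix these $\mu$ and $\delta$, and set $L=\max\{200,3/\delta\}$. Both parts of Theorem~\ref{th:unsafe} use the following standard argument.

\begin{lemma}[Repeated Trials]\label{lem:01}
Let $\mathcal B\in\sigma(\bigcup_t\mathcal G_t)$. Let $\tau^{(n)}\ge n$ be stopping times that are almost surely finite on $\mathcal B$. Suppose that events $E_n$ satisfy $\Prob(E_n\mid\mathcal G_{\tau^{(n)}})\ge c_0>0$ on $\{\tau^{(n)}<\infty\}$ for large $n$, and $\Prob(\mathcal B\cap E_n)\to0$. Then $\Prob(\mathcal B)=0$.
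\end{lemma}

\begin{proof}
For $G\in\mathcal G_s$ and large $n$, we have $\Prob(G\cap E_n)\ge c_0\Prob(G\cap\mathcal B)$. Letting $n\to\infty$ gives $\Prob(G\setminus\mathcal B)\ge c_0\Prob(G\cap\mathcal B)$. Now approximate $\mathcal B$ by such events $G$.
\end{proof}

\subsection{Proof of Theorem \ref{th:unsafe}(i)}

\begin{proof}
We show that $\mathcal B=\{\ell_t=o(t^{1-\kappa})\}$ is a null event. On $\mathcal B$, Lemma~\ref{lem:ls} gives $(a_t,b_t)\to0$, so Lemma~\ref{lem:rot} applies.

A centered planar walk with finite variance is recurrent \cite{durrett}. Hence the first time $\tau\ge n$ with $\|W_\tau\|\le1$ is almost surely finite. Put
\[
k=\tau^\kappa,\quad r=\tau^{1-\kappa},\quad N_1=\lceil\vartheta r^2/L^2\rceil,\quad N_2=\lfloor\vartheta r/(20L)\rfloor,\quad\tau_1=\tau+\lceil r^2\rceil,\quad\tau_2=\tau_1+N_1 .
\]
The hypothesis $\kappa\ge2/3$ says exactly that $r^2\le k$. All times below are $(1+o(1))\tau$, and limits are taken as $n\to\infty$.

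\emph{Step 1: a favorable event.} Define
\[
U_t=k(a_t\zeta_t+b_t)=ka_t\eta_t,\qquad\Delta_t^0=\frac3r\,w_{1,t}(x_{4,t}\zeta_t+Lx_{3,t}).
\]
Let $E_n$ be the event that the following four conditions hold, with sums over $\tau_1\le t<\tau_2$:
\begin{gather*}
\Big\|\frac3rW_{\tau_1}-\Big(\frac\pi2,0\Big)\Big\|\le\frac1{100L},\qquad\max_{\tau_1\le t\le\tau_2}\frac3r\|W_t-W_{\tau_1}\|\le\frac1{100L},\\
\sum w_{1,t}^2x_{3,t}^2\ge\frac{N_1}{10},\qquad\Big|\sum2\re(\overline{U_t}\Delta_t^0)\,\mathbf 1\{|U_t|\le2\vartheta,\ |\zeta_t|\le1\}\Big|\le\frac\vartheta4 .
\end{gather*}
Given $\mathcal G_\tau$, the first condition has probability bounded away from zero, by the central limit theorem. Given $\mathcal G_{\tau_1}$, the second fails with probability at most $0.2+o(1)$, by Kolmogorov's inequality, and the third with probability $o(1)$. The fourth concerns a martingale of variance at most $32\vartheta^3+o(1)$, and so fails with probability at most $0.01$. Thus $\Prob(E_n\mid\mathcal G_\tau)\ge c_0>0$.

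From now on we work on $\mathcal B\cap E_n$. The steps of $W$ have length at most $\sqrt2$, so $3W/r$ moves by less than $1/(100L)$ in $N_2$ steps. For $\tau_1\le t\le\tau_2+N_2$, Lemma~\ref{lem:ls} therefore gives
\[
|k_ta_t-\pi/2|\le1/(2L),\qquad1\le ka_t\le2,\qquad|\pi_t|\le1/8 .
\]
The multiplier $\omega_t=(1+\ii a_t)^{-k_t}$ then satisfies
\begin{equation}\label{eq:omega}
|\omega_t+\ii|\le1/L,\qquad0\le1-|\omega_t|^2\le k_ta_t^2\le3/k .
\end{equation}
We also have the identity
\begin{equation}\label{eq:incr}
k(a_{t+1}-a_t)=\frac k{\nu_t}\big(w_{1,t}x_{4,t}+m_t+n_t\big)-ka_{t+1}\frac{\nu_{t+1}-\nu_t}{\nu_t},
\end{equation}
in which $k/\nu_t=(3+o(1))/r$. Over our time interval, $\nu_t$ changes by a factor $1+o(1)$ and $\ell_t=o(r)$. So \eqref{eq:incr} differs from $3w_{1,t}x_{4,t}/r$ by two error terms. One is a martingale difference whose squares and conditional variances sum to $o(1)$. The other has absolute sum $o(1)$. The same holds for $k(b_{t+1}-b_t)$ and $3Lw_{1,t}x_{3,t}/r$.

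\emph{Step 2: the data excite the optimizer.} Let $\sigma$ be the first $t\ge\tau_1$ with $|\eta_t|\ge\vartheta$, and suppose that $\sigma>\tau_2$. For $\tau_1\le t<\tau_2$ we have $|\zeta_t-\pi_{t+1}|\le\vartheta+1/4$. Lemma~\ref{lem:rot} gives
\[
U_{t+1}=\omega_{t+1}(U_t+\Delta_t),\qquad\Delta_t=k(a_{t+1}-a_t)\zeta_t+k(b_{t+1}-b_t),
\]
with $|U_t+\Delta_t|\le1$. Squaring, summing and using \eqref{eq:omega},
\begin{equation}\label{eq:energy}
4\vartheta^2\ge|U_{\tau_2}|^2\ge\sum|\Delta_t|^2+\sum2\re(\overline{U_t}\Delta_t)-3N_1/k .
\end{equation}
Replacing $\Delta_t$ by $\Delta_t^0$ changes both sums by amounts that tend to zero in probability. For the martingale errors, we insert the indicator from Step 1 and use the following consequence of optional stopping: a martingale exceeds $\epsilon$ in modulus while its conditional variances sum to at most $\epsilon'$ with probability at most $\epsilon'/\epsilon^2$.

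By the third condition in $E_n$,
\[
\sum|\Delta_t^0|^2\ge\frac9{r^2}\Big(\frac{L^2}{10}-2L\Big)N_1\ge0.8\,\vartheta .
\]
The fourth bounds the middle sum below by $-\vartheta/4$. Since $r^2\le k$, we have $3N_1/k\le3\vartheta/L^2+o(1)$. The right-hand side of \eqref{eq:energy} thus exceeds $\vartheta/2>4\vartheta^2$, up to terms that vanish in probability. Hence $\Prob(\mathcal B\cap E_n\cap\{\sigma>\tau_2\})\to0$.

\emph{Step 3: the oscillation persists.} Suppose that $\sigma\le\tau_2$, and let sums now run over $\sigma\le t<\sigma+N_2$. By \eqref{eq:incr} and $\sum|m_t|\le(N_2\sum m_t^2)^{1/2}=o(r)$,
\begin{equation}\label{eq:center}
\sum|\pi_{t+1}-\pi_t|\le k\sum\big(|a_{t+1}-a_t|+|b_{t+1}-b_t|\big)\le\frac{3(1+L)N_2}r+o(1)\le\frac\vartheta4 .
\end{equation}
Within a sample, the steps are $o(1)$, and the iteration is a damped rotation once $|\zeta-\pi_{t+1}|\le1/2$. Therefore
\[
|\eta_{t+1}|\ge|\omega_{t+1}|\min\{|\eta_t|-|\pi_{t+1}-\pi_t|,\ 1/4\}.
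\]
Since $N_2=o(k)$, it follows that $|\eta_t|\ge\vartheta/2$ throughout. Also $|\eta_t|\le\sqrt2+1/8+o(1)\le2$.

The iterates may leave the disc on which the iteration is linear, so we compare them with orbits inside it. For $|\eta|=1/2$, Lemma~\ref{lem:rot} and \eqref{eq:fne} give
\[
\|h_{t+1}-H(\pi_{t+1}+\omega_{t+1}\eta)\|^2\le\|h_t-H(\pi_{t+1}+\eta)\|^2 .
\]
Expanding both sides and maximizing over $\eta$ yields
\[
|\zeta_t-\pi_{t+1}-\overline{\omega_{t+1}}\,\eta_{t+1}|\le\tfrac12\|h_t-H(\pi_{t+1})\|^2-\tfrac12\|h_{t+1}-H(\pi_{t+1})\|^2+\tfrac14(1-|\omega_{t+1}|^2).
\]
The right-hand side telescopes, up to errors controlled by \eqref{eq:omega} and \eqref{eq:center}. Hence
\[
\sum\big(|\eta_t-\overline{\omega_{t+1}}\,\eta_{t+1}|+|\pi_{t+1}-\pi_t|\big)\le C .
\]
At most $CL$ of these terms exceed $1/L$. At every other time, \eqref{eq:omega} gives $|\eta_{t+1}+\ii\eta_t|\le3/L\le\delta$, and that time is resonant. So $[\tau,2\tau]$ contains a resonant run of length at least $c_1\tau^{1-\kappa}$, for a constant $c_1>0$.

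By Lemma~\ref{lem:res}(b), this happens on $\mathcal B$ for only finitely many $n$, almost surely. Together with Step 2, this gives $\Prob(\mathcal B\cap E_n)\to0$. Lemma~\ref{lem:01} completes the proof.
\end{proof}

\subsection{Proofs of Theorem \ref{th:unsafe}(ii) and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{th:unsafe}(ii)]
Fix $\bar x$. We show that $\mathcal B=\{\sup_t\|x_t\|\le\bar x\}$ is a null event. On $\mathcal B$, Lemma~\ref{lem:ls} gives $(a_t,b_t)\to0$ and
\begin{equation}\label{eq:steer}
(t+1)a_{t+1}-ta_t=3w_{1,t}x_{4,t}+o(1),\qquad b_{t+1}-b_t=O(1/t).
\end{equation}
By Donsker's theorem and the Hewitt--Savage law \cite{durrett}, there are almost surely infinitely many intervals $[t,2t]$ on which $W^b\ge\sqrt t$ while $W^a$ passes from below $-\sqrt t$ to above $\sqrt t$. Hence the first $\tau\ge n$ with $|\tau a_\tau|\le4$ and $b_\tau\ge\tau^{-3/4}$ is almost surely finite on $\mathcal B$.

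Take $J$ from Lemma~\ref{lem:res}(a) for the level $\bar x+1$. We prescribe a target path for $ta_t$ on $[\tau,\tau+4+J]$. It goes from $\tau a_\tau$ to $-2.3$ in three equal steps. From time $\tau+4$ on, it repeats the cycle
\[
(-2.3,\ -0.3,\ 2.3,\ 0.3).
\]
Its increments have size at most $2.6$, whereas $3w_{1,t}x_{4,t}$ has a positive density on $(-3,3)$. Let $E_n$ be the event that the following two conditions hold:
\begin{itemize}
\item each $3w_{1,t}x_{4,t}$ is within $0.05/(J+4)$ of the prescribed increment;
\item the periodic system of $(0,1+\ii)$, started from $y_{\tau+4}$ and driven by the actual noise, has modulus greater than $\bar x+1$ after $J$ steps.
\end{itemize}
The first condition does not involve $e_{\tau+4}$. Lemma~\ref{lem:res}(a) thus gives $\Prob(E_n\mid\mathcal G_\tau)\ge c_0>0$.

This periodic system has the gain pattern $(1,1,-1,-1)$. We claim that, on $\mathcal B\cap E_n$, the values $p_t$ follow this pattern from time $\tau+4$, up to $o(1)$. By \eqref{eq:steer}, for large $n$ the quantity $ta_t$ stays within $0.1$ of the target, and $b_t\ge2|a_t|$. The minimizer of \eqref{eq:exlp} is then $p=-\operatorname{sign}a_t$. This proves the claim for exact re-solving.

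Now let $k_t\ge t$, and consider a sample with $a<0$; the case $a>0$ is symmetric. A KKT pair is
\[
S'=(2,\,0,\,2(b-|a|),\,0),\qquad\Lambda'=(0,\,2|a|,\,0,\,2),
\]
so $h'=S'-\Lambda'=H(1-\ii)+o(1)$. Write $d=\|h-h'\|$ and $\zeta(h)=p+\ii q$. By \eqref{eq:fne} and Lemma~\ref{lem:rot}, one iteration decreases $d^2$ by at least
\[
4|a|\big(S^{(2)}+\Lambda^{(3)}\big)=4|a|\big((1-p)+(1+q)+o(1)\big)\ge4|a|\big(d/\sqrt2-o(1)\big).
\]
So $d$ never increases, and it falls by at least $(\sqrt2-o(1))|a|$ per iteration while it exceeds any fixed positive level. A sample with $k_t|a_t|\ge2.2$ therefore lowers $d$ by more than $3$, or brings it down to $o(1)$.

The square $\mathcal H(\theta^\circ)$ has diameter $4$ and side $2\sqrt2<3$. The samples $\tau+3$ and $\tau+4$ thus bring the iterate to $H(1-\ii)+o(1)$. Each later sample with target $\pm2.3$ carries it to the adjacent corner $H(\mp1-\ii)$, and the following sample leaves it there, up to $o(1)$. This proves the claim.

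For large $n$, the claim gives $|y_{\tau+4+J}|>\bar x$ on $\mathcal B\cap E_n$, which is impossible. Hence $\Prob(\mathcal B\cap E_n)\to0$, and Lemma~\ref{lem:01} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
At $\theta^\circ$, the state exceeds $\bar x$ before some finite horizon with probability greater than $0.99$. The true plant enters the density of the data up to that horizon only through the noise density evaluated at $x_s^+-\theta^*\phi_s$. As $\theta^*\to\theta^\circ$, these densities converge almost everywhere, and hence in $L^1$ by Scheff\'e's lemma.
\end{proof}

\end{document}
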